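\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\def\cF{{\mathcal F}}
\def\cE{{\mathcal E}}
\def\cO{{\mathcal O}}
\def\cP{{\mathcal P}}
\def\Lexp{L^{\exp}}
\def\Llog{L^{\log}}
\def\om{\omega}
\def\ep{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{Rem}{Remark}[section]

\begin{document}

\noindent
{\LARGE\textbf{\textsf{On Zygmund spaces and the exponential manifold of a von Neumann algebra}}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gibilisco and Isola conjectured that the Bogoliubov-Kubo-Mori metric
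comes from the duality of non-commutative Zygmund spaces, as the
Wigner-Yanase-Dyson metrics with $0<p<1$ come from that of $L^q$ spaces.
We prove a precise form of this conjecture, with Zygmund spaces attached
to a base state, for every von Neumann algebra that has a faithful normal
state. To do so we show that the faithful normal states form an analytic
Banach manifold modelled on the whole exponential space, and not only on
the closure of the bounded operators. In the commutative case this is the
manifold of Pistone and Sempi. The free energy and the Amari embeddings
into $L^q$, $1\le q<\infty$, are analytic on it. We characterise its
connected components, and show that they are all convex if and only if
the algebra is the direct sum of an abelian and a finite dimensional one.

Key words and phrases: Paired monotone metrics, Bogoliubov-Kubo-Mori
metric, non-commutative Orlicz spaces, exponential statistical manifold,
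relative entropy.
\end{abstract}

\section{Introduction}

A monotone metric on density matrices is called paired if it has the form
$\Tr(D_\rho\varphi(A)\, D_\rho\chi(B))$ for two real functions
$\varphi,\chi$. By a theorem of Hasegawa and Petz (1997), freed from a
boundary hypothesis by Gibilisco and Isola (2003), the only such pairs
are, up to constants and order,
$$
\Big(\frac{x^p}{p},\frac{x^{1-p}}{1-p}\Big),\quad p\in[-1,2]\setminus\{0,1\},
\qquad\hbox{and}\qquad (x,\log x).
$$
The former give the Wigner-Yanase-Dyson (WYD) metrics. The latter, which
stands for $p=0,1$, gives the Bogoliubov-Kubo-Mori (BKM) metric. For
$0<p<1$ Gibilisco and Isola explained the pairing geometrically:
$\varphi$ is the Amari embedding into a sphere of $L^{1/p}$, and $\chi$
is its composition with the duality mapping. Their motivation was
infinite dimensional information geometry. They ended with the conjecture
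that the BKM metric arises in a similar way from non-commutative versions
of the Zygmund spaces $L\log L$ and $\Lexp$.

In infinite dimension one first needs a manifold on which to
differentiate. For probability densities it was built by Pistone and
Sempi (1995). It is parametrised near $\rho$ by
$h\mapsto e^{h-K(h)}\rho$, where $h$ varies in the space $\Lexp(\rho)$ of
random variables with a finite exponential moment. The quantum
constructions known to us cover part of this picture. Grasselli and
Streater (2000) and Streater (2004) work on $B({\mathcal H})$, assume
that $\rho^\beta$ is of trace class for some $\beta<1$, and use form
bounded perturbations of $\log\rho$. The second of these papers
introduces a quantum Young function and relates its duality to the BKM
metric. Jen\v cov\'a (2006, 2024) treats general von Neumann algebras and
defines the Zygmund spaces used below, but her manifold is modelled on
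the closure of the bounded operators in $\Lexp$. In the commutative case
this is the structure of Grasselli (2010), whose components are smaller
than those of Pistone and Sempi. For instance, it does not connect two
Gaussian densities with different variances.

Here we construct the full manifold, for any von Neumann algebra with a
faithful normal state, and settle the conjecture on it. Write $S$ for
Araki's relative entropy. We prove the following.

\begin{itemize}
\item[(a)] The faithful normal states form an analytic Banach manifold,
modelled at $\rho$ on the centred elements of $\Lexp(\rho)$. Two of them,
$\rho$ and $\sigma$, are in the same component exactly when
$S(\cdot\|\rho)$ and $S(\cdot\|\sigma)$ are finite on the same states.

\item[(b)] On the component of $\rho$, the BKM metric is the pull-back of
the pairing of the two Zygmund spaces by the analytic maps
$\sigma\mapsto\sigma$ and $\sigma\mapsto\log\sigma-\log\rho$. For a
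suitable norm and for $\sigma$ near $\rho$, the duality mapping sends
$\sigma/\|\sigma\|$ to $1+\log\sigma-\log\rho$. The metric pulled back
from the unit sphere is the BKM metric divided by $1+S(\sigma\|\rho)$,
and so is the BKM metric itself at the base state. This is the form in
which we prove the conjecture.

\item[(c)] The Amari embeddings into the Haagerup spaces $L^q$,
$1\le q<\infty$, are analytic. Hence the paired metrics with $p\in[0,1]$
are defined on the whole manifold. The other paired metrics are in
general unbounded.

\item[(d)] In contrast with the commutative theory, a component need not
be closed under mixtures. All components are convex if and only if the
algebra is the direct sum of an abelian and a finite dimensional one.
\end{itemize}

The central step is to give a meaning to $\exp(\log\rho+h)$ for
$h\in\Lexp(\rho)$. Araki (1973) did this for bounded $h$, and Donald
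(1990) for semibounded, semicontinuous $h$. An element of $\Lexp(\rho)$
need be neither semibounded nor semicontinuous, and need not be an
operator. We lift the relative entropy to the vectors of the standard
representation. There it satisfies a parallelogram inequality, which
allows us to handle it like a closed quadratic form in the theory of form
sums (Kato (1980), Chapter VI).

Section 2 collects what we need about relative entropy and bounded
perturbations. Section 3 introduces the Zygmund spaces and proves a
density result. In section 4 we construct the perturbed states, and in
section 5 we show that they depend analytically on the perturbation.
Section 6 gives the manifold and its paired metrics. The range of $p$ and
the question of convexity are treated in section 7.

\section{Relative entropy and bounded perturbations}

Throughout, $M$ is a von Neumann algebra whose set $\cF$ of faithful
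normal states is not empty. We write $M_s$ for its self-adjoint part and
$M_*^+$ for the normal positive functionals. All states are normal. We
say that $\om$ is \emph{dominated} by $\psi$ if $\om\le\lambda\psi$ for
some $\lambda>0$.

For the Haagerup spaces $L^q(M)$ and the functional $\tr$ on $L^1(M)$ we
refer to Hiai (2021). Each $\om\in M_*^+$ has a density $d_\om\in L^1(M)$
with $\om(x)=\tr(d_\om x)$, and $\om\mapsto d_\om^{1/q}\in L^q(M)$ is
norm continuous for $1\le q<\infty$ (Kosaki (1984)). For $\xi\in L^2(M)$
let $\om_\xi(x)=\langle\xi,x\xi\rangle$. This functional has density
$\xi\xi^*$, and
\begin{equation}\label{par}
\om_{\xi+\eta}+\om_{\xi-\eta}=2\om_\xi+2\om_\eta .
\end{equation}

The relative entropy $S(\om\|\psi)\in(-\infty,+\infty]$ is defined for
$\om,\psi\in M_*^+$. For matrices it is $\Tr\om(\log\om-\log\psi)$.

\begin{Prop}\label{S} {\rm(Araki (1977), Donald (1990), Ohya and Petz
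(1993), Chapter 5)}
\begin{itemize}
\item[(i)] $S$ is jointly convex, jointly weakly lower semicontinuous,
decreasing in $\psi$ and additive over central decompositions. It does
not increase under unital normal completely positive maps. Moreover
$S(\psi\|\psi)=S(0\|\psi)=0$ and, for $\lambda,\mu>0$,
$$
S(\lambda\om\|\mu\psi)=\lambda S(\om\|\psi)+\lambda\om(1)\log(\lambda/\mu).
$$
If $S(\om\|\psi)<\infty$, the support of $\om$ lies under that of $\psi$.
\item[(ii)] For states, $S(\om\|\psi)\ge\frac12\|\om-\psi\|^2$.
\item[(iii)] If $\om=\om_1+\om_2$, then
$$
S(\om_1\|\psi)+S(\om_2\|\psi)=S(\om\|\psi)+S(\om_1\|\om)+S(\om_2\|\om).
$$
\item[(iv)] The sets $\{\om\in M_*^+: S(\om\|\psi)\le C\}$ are weakly
compact.
\item[(v)] If $\pi$ is a faithful normal conditional expectation onto a
subalgebra $M_0$, $\psi$ is a faithful state of $M_0$ and $\om$ is a state
of $M$, then
$S(\om\|\psi\circ\pi)=S(\om|_{M_0}\|\psi)+S(\om\|\om\circ\pi)$.
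\end{itemize}
\end{Prop}

We record some consequences. For $m=\om(1)>0$ and $m'=\psi(1)>0$,
\begin{equation}\label{low}
S(\om\|\psi)=mS\Big(\frac\om m\Big\|\frac\psi{m'}\Big)+m\log\frac m{m'}
\ \ge\ m\log\frac m{m'} .
\end{equation}
Therefore
$$
I(\om\|\psi):=S(\om\|\psi)-\om(1)+\psi(1)
$$
is non-negative and vanishes only for $\om=\psi$, and
$I(\om\|\psi_n)\to0$ implies $\|\psi_n-\om\|\to0$. In particular the
function $S(\cdot\|\psi)$ determines $\psi$.

The last two terms in (iii) are finite, non-positive and independent of
$\psi$. Hence
\begin{equation}\label{super}
S(\om_1\|\psi)+S(\om_2\|\psi)\le S(\om_1+\om_2\|\psi),
\end{equation}
and the two sides are finite or infinite together. For the same reason
$S(\cdot\|\psi)-S(\cdot\|\psi')$ is additive, and by (i) positively
homogeneous, on the cone where both terms are finite. Finally, for
$\om_t=t\om+(1-t)\om'$ and $0<t<1$, (iii) reads
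\begin{equation}\label{gap}
tS(\om\|\psi)+(1-t)S(\om'\|\psi)
=S(\om_t\|\psi)+tI(\om\|\om_t)+(1-t)I(\om'\|\om_t).
\end{equation}

\begin{Prop}\label{Araki} {\rm(Araki (1973, 1977); see also
Derezi\'nski et al.\ (2003))} Let $\psi\in M_*^+$ be faithful, with
density $d$, and let $a\in M_s$. There is a faithful $\psi^a\in M_*^+$
such that
$$
S(\om\|\psi^a)=S(\om\|\psi)-\om(a)\qquad\hbox{for all }\om\in M_*^+ .
$$
For $0<\theta\le\frac12$ one has the Dyson expansion
$$
d_{\psi^a}^{\,\theta}\,d^{\frac12-\theta}
=e^{\theta(\log\Delta_\psi+a)}d^{\frac12}
=\sum_{n\ge0}\int_{\Sigma_n(\theta)}
d^{s_0}a\,d^{s_1}\cdots a\,d^{s_n}\,d^{\frac12-\theta}\,ds_1\cdots ds_n ,
$$
where $\Sigma_n(\theta)=\{s_j\ge0,\ s_0+\dots+s_n=\theta\}$. The
integrands are continuous in $L^2(M)$, also when $a$ is not self-adjoint.
\end{Prop}

The first identity gives $(\psi^a)^b=\psi^{a+b}$ and
$\psi^{\lambda1}=e^\lambda\psi$. The next lemma extends the familiar
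matrix inequality $|\Tr e^{A+iB}|\le\Tr e^A$.

\begin{Lem}\label{tube}
Let $\psi$ and $d$ be as above and $1\le q<\infty$. There is an entire
map $E^\psi_q:M\to L^q(M)$ such that, for $a,b\in M_s$,
$$
E_q^\psi(a)=d_{\psi^a}^{1/q},\qquad
\|E^\psi_q(a+ib)\|_q^q\le\psi^a(1),\qquad
DE_q^\psi(0)a=\int_0^{1/q}d^{s}a\,d^{\frac1q-s}\,ds .
$$
\end{Lem}

\begin{proof}
Suppose first that $q\ge2$. Put $\theta=1/q$ and
$$
E_q^\psi(x)=\sum_{n\ge0}\int_{\Sigma_n(\theta)}
d^{s_0}x\,d^{s_1}\cdots x\,d^{s_n}\,ds_1\cdots ds_n .
$$
By H\"older's inequality the integrand has $L^q$ norm at most
$\psi(1)^\theta\|x\|^n$. Right multiplication by $d^{1/2-\theta}$ is a
bounded injection of the reflexive space $L^q(M)$ into $L^2(M)$. So the
integrand is weakly continuous, the integrals exist weakly, and
Proposition \ref{Araki} gives $E^\psi_q(a)=d_{\psi^a}^\theta$. The
simplex has volume $\theta^n/n!$. Hence $E^\psi_q$ is entire, has the
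stated derivative, and satisfies
$\|E^\psi_q(x)\|_q^q\le\psi(1)e^{\|x\|}$.

The identity $E_q^\psi(a+x)=E_q^{\psi^a}(x)$ holds for self-adjoint $x$,
hence for all $x$. Thus, for $\lambda>0$,
$$
\|E^\psi_q(a+ib)\|_q^q=\|E_q^{\psi^{a-\lambda}}(\lambda+ib)\|_q^q
\le\psi^a(1)\exp\big(\sqrt{\lambda^2+\|b\|^2}-\lambda\big).
$$
Letting $\lambda\to\infty$ we get the bound. For $1\le q<2$ take
$E_q^\psi=(E_{2q}^\psi)^2$.
\end{proof}

\section{Zygmund spaces}

Fix $\rho\in\cF$ and let
$$
\cP_\rho=\{\om\in M_*^+: S(\om\|\rho)<\infty\}.
$$
This is a convex cone. By (\ref{super}) it is hereditary: it contains
every positive functional dominated by one of its elements. For
$\om\in M_*^+$ and $m=\om(1)$ put
$$
N(\om)=N_\rho(\om):=m+S(\om\|m\rho)=S(\om\|\rho)+m-m\log m .
$$
Thus $N$ is the positively homogeneous extension of the function
$1+S(\cdot\|\rho)$ on states. It is lower semicontinuous,
$N(\om)\ge\|\om\|$, and
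\begin{equation}\label{N}
N(\om_1+\om_2)\le N(\om_1)+N(\om_2)\le 2N(\om_1+\om_2).
\end{equation}
The first inequality is convexity. The second follows from (\ref{super}),
since $m\log m-m_1\log m_1-m_2\log m_2\le m\log2$ for $m=m_1+m_2$.

\begin{Def}
Let $\Llog(\rho)=\cP_\rho-\cP_\rho$, with the norm
$$
\|\nu\|_{\log}=\inf\{N(\om_1)+N(\om_2):\ \nu=\om_1-\om_2,\ \om_i\in\cP_\rho\}.
$$
Let $\Lexp(\rho)$ be its dual. It consists of the real linear functionals
$h$ on $\Llog(\rho)$ for which
$$
\|h\|_{\exp}=\sup\Big\{\frac{|h(\om)|}{1+S(\om\|\rho)}:\
\om\in\cP_\rho,\ \om(1)=1\Big\}<\infty .
$$
We write $\langle\nu,h\rangle=h(\nu)$ and
$\Lexp_0(\rho)=\{h:h(\rho)=0\}$.
\end{Def}

By lower semicontinuity $N$ is countably subadditive. Hence absolutely
convergent series converge in $\Llog(\rho)$, which is a Banach space. We
regard $M_s$ as a subspace of $\Lexp(\rho)$ through $a(\om)=\om(a)$. Up
to equivalent norms these are the spaces of Jen\v cov\'a (2024). The
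particular norm matters only for the statement about the duality mapping.

The next two lemmas treat $\xi\mapsto N(\om_\xi)$ as if it were a
quadratic form on $L^2(M)$. The first says that it is closed, and the
second provides a core.

\begin{Lem}\label{closed}
Suppose that $\xi_n\to\xi$ in $L^2(M)$, that $\om_{\xi_n}\in\cP_\rho$, and
that $N(\om_{\xi_n-\xi_k})\to0$ as $n,k\to\infty$. Then
$\om_\xi\in\cP_\rho$ and $\om_{\xi_n}\to\om_\xi$ in $\Llog(\rho)$.
\end{Lem}

\begin{proof}
Put $\eta_n=\xi_n-\xi$. By lower semicontinuity $N(\om_{\eta_n})\to0$.
Since $\om_\xi\le2\om_{\xi_n}+2\om_{\eta_n}$, we have
$\om_\xi\in\cP_\rho$. For $\lambda>0$,
$$
\om_{\xi_n}-\om_\xi=\om_{\eta_n}
+\frac1{2\lambda}\big(\om_{\xi+\lambda\eta_n}-\om_{\xi-\lambda\eta_n}\big).
$$
By (\ref{par}) and (\ref{N}),
$$
N(\om_{\xi+\lambda\eta_n})+N(\om_{\xi-\lambda\eta_n})
\le4N(\om_\xi)+4\lambda^2N(\om_{\eta_n}).
$$
Hence $\limsup\|\om_{\xi_n}-\om_\xi\|_{\log}\le2N(\om_\xi)/\lambda$ for
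every $\lambda>0$.
\end{proof}

\begin{Lem}\label{core}
Let $\psi\in M_*^+$ be faithful and let $S(\om\|\psi)<\infty$. There are
$\xi_n\in d_\psi^{1/2}M$ such that $\xi_n\to d_\om^{1/2}$ in $L^2(M)$ and
$$
\lim_n S(\om_{\xi_n}\|\psi)=S(\om\|\psi),\qquad
\lim_{n,k}S(\om_{\xi_n-\xi_k}\|\psi)=0 .
$$
The functionals $\om_{\xi_n}$ and $\om_{\xi_n-\xi_k}$ are dominated by
$\psi$.
\end{Lem}

\begin{proof}
We use the Gaussian smoothing of modular theory. The function
$$
\zeta(z)=d_\psi^{\,z}\,d_\om^{\frac12-z}=\Delta_{\psi,\om}^z\,d_\om^{\frac12}\in L^2(M)
$$
is bounded and continuous on $0\le{\rm Re}\,z\le\frac12$, and holomorphic
inside. We have $\zeta(\frac12+it)=d_\psi^{1/2}u_t$, where the cocycle
$u_t=d_\psi^{it}d_\om^{-it}$ is a contraction in $M$. Let
$\gamma_n(t)=\sqrt{n/\pi}\,e^{-nt^2}$. By Cauchy's theorem
$$
\xi_n:=\int\gamma_n(t)\,\zeta(it)\,dt
=d_\psi^{1/2}\int\gamma_n(t-\tfrac i2)\,u_t\,dt\ \in\ d_\psi^{1/2}M,
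$$
and $\xi_n\to\zeta(0)=d_\om^{1/2}$. If $\xi=d_\psi^{1/2}y$, then
$\xi\xi^*\le\|y\|^2d_\psi$. This proves the last assertion.

The functional $\om_{\zeta(it)}$ has density
$d_\psi^{it}d_\om d_\psi^{-it}$. It is the image of $\om$ under a modular
automorphism of $\psi$, so it has the same mass as $\om$ and the same
entropy relative to $\psi$. Put
$\tilde\om_n=\int\gamma_n(t)\,\om_{\zeta(it)}\,dt$. Convexity and lower
semicontinuity give $S(\tilde\om_n\|\psi)\le S(\om\|\psi)$. Since
$\xi\mapsto\om_\xi(x)$ is convex for $x\ge0$, we have
$\om_{\xi_n}\le\tilde\om_n$. The difference has mass
$\ep_n=\om(1)-\|\xi_n\|^2\to0$. By (\ref{super}) and (\ref{low}),
$$
S(\om_{\xi_n}\|\psi)\le S(\tilde\om_n\|\psi)-S(\tilde\om_n-\om_{\xi_n}\|\psi)
\le S(\om\|\psi)-\ep_n\log\frac{\ep_n}{\psi(1)} .
$$
With lower semicontinuity this proves the first limit.

Next, (\ref{par}), (\ref{super}) and convexity give the parallelogram
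inequality
\begin{equation}\label{parS}
S(\om_{(\xi+\eta)/2}\|\psi)+S(\om_{(\xi-\eta)/2}\|\psi)
\le\tfrac12S(\om_\xi\|\psi)+\tfrac12S(\om_\eta\|\psi)
\end{equation}
for all $\xi,\eta\in L^2(M)$. Take $\xi=\xi_n$ and $\eta=\xi_k$. The right
side tends to $S(\om\|\psi)$, and the lower limit of the first term is at
least $S(\om\|\psi)$. So the upper limit of the second term is at most
$0$. Since the mass of $\om_{(\xi_n-\xi_k)/2}$ tends to $0$, the second
limit follows from (\ref{low}) and the scaling rule in Proposition
\ref{S}(i).
\end{proof}

Taking $\psi=\rho$ and combining the two lemmas, we obtain

\begin{Cor}\label{dense}
The states dominated by $\rho$ span a dense subspace of $\Llog(\rho)$.
\end{Cor}

\section{Unbounded perturbations of a state}

\begin{Def}
The \emph{free energy} of $h\in\Lexp(\rho)$ is
$$
K(h)=K_\rho(h):=\sup\{h(\om)-S(\om\|\rho):\ \om\in\cP_\rho,\ \om(1)=1\}.
$$
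We put $Z=e^K$, and denote by $\cO_\rho$ the interior of $\{K<\infty\}$.
\end{Def}

Optimising over the mass of $\om$ one finds
\begin{equation}\label{Z}
Z(h)=\sup\{h(\om)-S(\om\|\rho)+\om(1):\ \om\in\cP_\rho\}.
\end{equation}
So $K$ and $Z$ are convex. Also $K(h+\lambda)=K(h)+\lambda$ for real
$\lambda$.

\begin{Lem}\label{dom}
For $h\in\Lexp(\rho)$ the following are equivalent:
\begin{itemize}
\item[(i)] $h\in\cO_\rho$;
\item[(ii)] $K((1+\delta)h)<\infty$ for some $\delta>0$;
\item[(iii)] there are $\ep\in(0,1)$ and $C$ such that
$h(\om)\le(1-\ep)S(\om\|\rho)+C$ for all states $\om\in\cP_\rho$.
\end{itemize}
In this case $K$ is bounded above near $h$.
\end{Lem}

\begin{proof}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) follow from the
definitions. Under (iii), $K(h+k)\le C+\ep$ whenever
$\|k\|_{\exp}\le\ep$.
\end{proof}

In particular $\cO_\rho$ is an open convex set that contains $M_s$ and
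the open unit ball.

\begin{Thm}\label{pert}
For every $h\in\cO_\rho$ there is a unique faithful $\rho^h\in M_*^+$
such that
$$
S(\om\|\rho^h)=
\begin{cases}
S(\om\|\rho)-h(\om)&\hbox{if }\om\in\cP_\rho,\\
+\infty&\hbox{if }\om\in M_*^+\setminus\cP_\rho .
\end{cases}
$$
It is the unique maximiser in (\ref{Z}), and $\rho^h(1)=Z(h)$.
\end{Thm}

\begin{proof}
For $\om\in\cP_\rho$ let $G(\om)=S(\om\|\rho)-h(\om)-\om(1)$, so that
$\inf G=-Z(h)$. Take $\ep$ and $C$ from Lemma \ref{dom}(iii). For
$m=\om(1)$ we have $h(\om)\le(1-\ep)(N(\om)-m)+Cm$, and therefore
\begin{equation}\label{coer}
\ep N(\om)\le G(\om)+(C+2)m-m\log m .
\end{equation}
Since $G$ differs from $S(\cdot\|\rho)$ by a linear functional,
(\ref{gap}) and (\ref{parS}) remain true on $\cP_\rho$ with $G$ in place
of $S(\cdot\|\psi)$.

\medskip
\noindent\emph{Step 1: $G$ has a minimiser.}
Choose states $\kappa_n\in\cP_\rho$ with
$h(\kappa_n)-S(\kappa_n\|\rho)\to K(h)$. By (\ref{gap}) and Proposition
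\ref{S}(ii),
$$
\tfrac18\|\kappa_n-\kappa_k\|^2
\le\tfrac12G(\kappa_n)+\tfrac12G(\kappa_k)
-G\big(\tfrac12(\kappa_n+\kappa_k)\big).
$$
The right side tends to $0$, because $(\kappa_n)$ is a minimising
sequence for $G$ among states. Hence $\om_n:=Z(h)\kappa_n$ converges in
norm to some $\psi$ with $\psi(1)=Z(h)$. By the scaling rule
$G(\om_n)\to-Z(h)$.

We must pass to the limit in $h(\om_n)$. Let $\xi_n=d_{\om_n}^{1/2}$, so
that $\xi_n\to d_\psi^{1/2}$. The functionals $\om_{(\xi_n\pm\xi_k)/2}$
add up to $\frac12(\om_n+\om_k)$, so they belong to $\cP_\rho$. By
(\ref{parS}),
$$
G(\om_{(\xi_n-\xi_k)/2})\le\tfrac12G(\om_n)+\tfrac12G(\om_k)-\inf G
\longrightarrow0 .
$$
The mass of $\om_{(\xi_n-\xi_k)/2}$ also tends to $0$, so (\ref{coer})
gives $N(\om_{\xi_n-\xi_k})\to0$. By Lemma \ref{closed},
$\psi\in\cP_\rho$ and $\om_n\to\psi$ in $\Llog(\rho)$. Thus
$h(\om_n)\to h(\psi)$. Lower semicontinuity of $S$ now gives
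$G(\psi)=\inf G=-\psi(1)$.

\medskip
\noindent\emph{Step 2: the identity for dominated functionals.}
This step follows Donald (1990). Let $\om\in\cP_\rho$ and
$\om_t=t\om+(1-t)\psi$. Since $G(\om_t)\ge G(\psi)$, (\ref{gap}) gives
$G(\om)-G(\psi)\ge I(\om\|\om_t)$. Letting $t\to0$, we get
$G(\om)-G(\psi)\ge I(\om\|\psi)$. This means that $S(\om\|\psi)$ is
finite and
$$
R(\om):=S(\om\|\rho)-h(\om)-S(\om\|\psi)\ge0 .
$$
In particular $S(\rho\|\psi)<\infty$, so $\psi$ is faithful. The function
$R$ is additive and positively homogeneous on $\cP_\rho$, and
$R(\psi)=0$. If $0\le\om\le\lambda\psi$, then $\om$ and
$\lambda\psi-\om$ belong to $\cP_\rho$ and
$R(\om)+R(\lambda\psi-\om)=0$. Hence $R(\om)=0$ whenever $\om$ is
dominated by $\psi$.

\medskip
\noindent\emph{Step 3: the identity in general.}
Let $\om\in M_*^+$ satisfy $S(\om\|\psi)<\infty$. It remains to show that
$\om\in\cP_\rho$ and $R(\om)\le0$. Let $\xi_n$ now be the vectors of
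Lemma \ref{core}. By Step 2,
$$
G(\om_{\xi_n-\xi_k})=S(\om_{\xi_n-\xi_k}\|\psi)-\|\xi_n-\xi_k\|^2
\longrightarrow0 .
$$
So (\ref{coer}) again gives $N(\om_{\xi_n-\xi_k})\to0$. By Lemma
\ref{closed}, $\om\in\cP_\rho$ and $h(\om_{\xi_n})\to h(\om)$. Therefore
$$
S(\om\|\rho)-h(\om)\le\liminf\big(S(\om_{\xi_n}\|\rho)-h(\om_{\xi_n})\big)
=\lim S(\om_{\xi_n}\|\psi)=S(\om\|\psi).
$$
Thus $\rho^h:=\psi$ has the required property. Any functional $\psi'$
with this property satisfies $G=I(\cdot\|\psi')-\psi'(1)$, and so is the
only minimiser of $G$. This proves both uniqueness statements.
\end{proof}

For $h\in M_s$ we recover Araki's perturbation. We denote the normalised
functional by
$$
e_\rho(h)=\rho^h/Z(h)\in\cF,\qquad h\in\cO_\rho .
$$
The commutative case of the next result is due to Cena and Pistone (2007)
and Santacroce et al.\ (2016).

\begin{Thm}\label{port}
For $\rho,\sigma\in\cF$ the following are equivalent:
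\begin{itemize}
\item[(i)] $\cP_\sigma=\cP_\rho$;
\item[(ii)] $C^{-1}N_\rho\le N_\sigma\le CN_\rho$ for some $C>1$;
\item[(iii)] $\sigma=e_\rho(h)$ for some $h\in\cO_\rho$;
\item[(iv)] $\rho$ and $\sigma$ lie on an open exponential arc, that is,
on a curve $t\mapsto e_\tau(th)$, where $\tau\in\cF$, $h\in\Lexp(\tau)$,
and $t$ runs over an open interval on which $K_\tau(th)<\infty$.
\end{itemize}
In this case $\rho$ and $\sigma$ have the same Zygmund spaces, with
equivalent norms.
\end{Thm}

\begin{proof}
(i)$\Rightarrow$(ii). By symmetry it is enough to prove the upper bound.
If it fails, there are $\om_n$ with $N_\rho(\om_n)=2^{-n}$ and
$N_\sigma(\om_n)\ge n$. Then $\om=\sum\om_n$ has $N_\rho(\om)\le1$. But
(\ref{N}) gives $N_\sigma(\om)\ge n/2$ for all $n$, contradicting (i).

(ii)$\Rightarrow$(iii). The function $h=S(\cdot\|\rho)-S(\cdot\|\sigma)$
is additive and positively homogeneous on $\cP_\rho=\cP_\sigma$, so it
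extends linearly to $\Llog(\rho)$. On $\cP_\rho$ it equals
$N_\rho-N_\sigma$, hence
$(1-C)N_\rho\le h\le(1-C^{-1})N_\rho$. So $h\in\cO_\rho$, and
$\sigma=\rho^h$ by the uniqueness in Theorem \ref{pert}.

(iii)$\Rightarrow$(iv). Take $\tau=\rho$, and use that $\cO_\rho$ is open
and convex.

(iv)$\Rightarrow$(i). By Lemma \ref{dom}(ii) every point $th$ of the arc
is in $\cO_\tau$. Theorem \ref{pert} gives
$\cP_\rho=\cP_\tau=\cP_\sigma$.
\end{proof}

\begin{Def}
The \emph{exponential family} of $\rho$ is
$\cE(\rho)=\{\sigma\in\cF:\cP_\sigma=\cP_\rho\}$. For
$\sigma\in\cE(\rho)$ we put
$$
\ell_{\sigma,\rho}=S(\cdot\|\rho)-S(\cdot\|\sigma)\in\Lexp(\rho).
$$
This is the meaning that we give to $\log\sigma-\log\rho$.
\end{Def}

\begin{Ex}\label{trace}
Let $\tau\in\cF$ be a trace. Then $S(\tau(y\,\cdot)\|\tau)=\tau(y\log y)$,
so $\Llog(\tau)$ is the usual space $L\log L$. We check that
$\Lexp(\tau)$ is the space of self-adjoint affiliated operators $x$ with
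$\tau(e^{\ep|x|})<\infty$ for some $\ep>0$.

For bounded $a$ and any state $\om$ we have
$\om(a)\le S(\om\|\tau)+\log\tau(e^a)$. By truncation, every such $x$
defines an element of $\Lexp(\tau)$, and $Z(x)\le\tau(e^x)$. Conversely,
Jensen's inequality gives $N(\tau(y\,\cdot))\le2\|y\|_2$ for $y\ge0$. So
any $h\in\Lexp(\tau)$ is represented on $L^2(M,\tau)$ by a self-adjoint
$x\in L^2(M,\tau)$. Testing (\ref{Z}) on the densities
$e^{tx}1_{[-n,n]}(x)$ gives $\tau(e^{tx})\le Z(th)$, which is finite for
small $|t|$. By Corollary \ref{dense}, $h=x$.

Thus $Z(x)=\tau(e^x)$. For $x\in\cO_\tau$ the supremum in (\ref{Z}) is
attained at $\tau(e^x\,\cdot)$, which is therefore $\tau^x$. By the closed
graph theorem our norm is equivalent to the Luxemburg norm. If $M$ is
abelian, all states are traces, and the maps $e_\rho$ are those of
Pistone and Sempi.
\end{Ex}

\begin{Ex}\label{typeI}
Let $M$ be $B({\mathcal H})$ or a countable direct sum of matrix
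algebras, and let $\rho=\Tr(e^{-H}\cdot)$. For every state $\om$ we have
$S(\om\|\rho)\le\om(H)$, since equality holds for pure states. Suppose
that $\Tr e^{-\beta H}<\infty$ for some $\beta<1$. Perturbing by
truncations of $(1-\beta)H$ we get
$$
S(\om\|\rho)\ge(1-\beta)\om(H)-\log\Tr e^{-\beta H}.
$$
So $N(\om)$ is comparable to $\om(1+H)$. Therefore $\Lexp(\rho)$ consists
of the forms $(1+H)^{1/2}b\,(1+H)^{1/2}$, $b\in M_s$, with norm equivalent
to $\|b\|$. These are the form bounded perturbations considered by
Streater (2004). The closure of $M_s$ corresponds to compact $b$.
\end{Ex}

\section{Analyticity}

Since $M_s$ is in general not dense in $\Lexp(\rho)$, Lemma \ref{tube}
cannot be extended by continuity. We approximate instead on finite
dimensional subspaces, in the manner of the principle of local
reflexivity.

\begin{Lem}\label{approx}
Let $V\subset\Lexp(\rho)$ be a finite dimensional subspace, and let
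$h_1,\dots,h_r\in V\cap\cO_\rho$. Then
$$
\inf_A\ \sum_{i=1}^r I(\rho^{h_i}\|\rho^{Ah_i})=0,
$$
where $A$ runs over the linear maps from $V$ to $M_s$.
\end{Lem}

\begin{proof}
Put $F(\om)=S(\om\|\rho)-\om(1)=S(\om\|e\rho)$. This function is at least
$-1$ and has weakly compact sublevel sets. Let $Y$ be the tensor product
of $V$ with the self-adjoint part of $M_*$. The dual of $Y$ is the space
of the maps $A$, through $\langle h\otimes\om,A\rangle=\om(Ah)$. Define
$$
W(y)=\inf\Big\{\sum_iF(\om_i):\ \om_i\in\cP_\rho,\
\sum_ih_i\otimes\om_i=y\Big\},\qquad y\in Y .
$$
This function is convex and bounded below. Its sublevel sets are
continuous linear images of weakly compact sets, so it is lower
semicontinuous. By (\ref{Z}), its conjugate is $W^*(A)=\sum_iZ(Ah_i)$.

Let $y_0=\sum_i h_i\otimes\rho^{h_i}$. If also
$y_0=\sum_ih_i\otimes\om_i$ with $\om_i\in\cP_\rho$, then
$\sum_ih_i(\om_i)=\sum_ih_i(\rho^{h_i})$, because the pairing is a linear
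map on $V\otimes\Llog(\rho)$. Since $\rho^{h_i}$ minimises $F-h_i$, it
follows that $W(y_0)=\sum_iF(\rho^{h_i})$. The Fenchel-Moreau identity
$W(y_0)=W^{**}(y_0)$ now reads
$$
\inf_A\ \sum_i\big(F(\rho^{h_i})-\rho^{h_i}(Ah_i)+Z(Ah_i)\big)=0 .
$$
Finally, $F(\om)-\om(a)+Z(a)=I(\om\|\rho^a)$ for $a\in M_s$.
\end{proof}

\begin{Thm}\label{anal}
For $1\le q<\infty$ the map $h\mapsto d_{\rho^h}^{1/q}$ extends to a
holomorphic map $E_q$ from the tube $\cO_\rho+i\Lexp(\rho)$ to $L^q(M)$,
and
$$
\|E_q(h+ik)\|_q^q\le Z(h).
$$
The free energy is real analytic on $\cO_\rho$, the map
$e_\rho:\cO_\rho\to\Llog(\rho)$ is real analytic, and
$DK(h)k=\langle e_\rho(h),k\rangle$.
\end{Thm}

\begin{proof}
Let $V\subset\Lexp(\rho)$ be finite dimensional, let
$\Omega=V\cap\cO_\rho$, and let $\Omega_0$ be a countable dense subset of
$\Omega$. Lemma \ref{approx} provides linear maps $A_n:V\to M_s$ such
that
\begin{equation}\label{An}
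I(\rho^h\|\rho^{A_nh})\to0\qquad\hbox{for all }h\in\Omega_0 .
\end{equation}
For $h\in\Omega_0$ it follows that $\rho^{A_nh}\to\rho^h$ in norm. Hence
$Z(A_nh)\to Z(h)$ and $E^\rho_q(A_nh)\to d_{\rho^h}^{1/q}$. The functions
$Z\circ A_n$ and $Z$ are finite and convex on $\Omega$, so
$Z\circ A_n\to Z$ locally uniformly there (Rockafellar (1970), Theorem
10.8).

Extend $A_n$ complex linearly. By Lemma \ref{tube}, the entire maps
$E_q^\rho\circ A_n$ are locally uniformly bounded on $\Omega+iV$. We apply
Vitali's theorem, with the argument of Arendt and Nikolski (2000). The
sequence is a holomorphic map into the space of bounded sequences in
$L^q(M)$. Modulo the convergent sequences this map vanishes on $\Omega_0$,
hence on $\Omega$, hence on $\Omega+iV$. So $E_q^\rho\circ A_n$ converges
pointwise, and then locally uniformly, to a holomorphic map $E^V_q$ with
$\|E^V_q(h+ik)\|_q^q\le Z(h)$.

The map $E^V_q$ is determined by its values on $\Omega_0$, and any given
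point of $\Omega$ can be added to $\Omega_0$. Therefore
$E_q^V(h)=d_{\rho^h}^{1/q}$ on all of $\Omega$, and the maps $E_q^V$ for
different $V$ are compatible. They define a map $E_q$ on the whole tube,
which is holomorphic on complex lines. It is locally bounded by Lemma
\ref{dom}, hence holomorphic (Mujica (1986), Section 8).

In particular $Z=\tr E_1$ is holomorphic on the tube, and so is its
derivative. By (\ref{Z}) and Theorem \ref{pert},
$Z(h+k)\ge Z(h)+k(\rho^h)$ for all $k$. Hence $DZ(h)=\rho^h$ for
$h\in\cO_\rho$. Since $\Llog(\rho)$ is a closed subspace of the dual of
$\Lexp(\rho)$, the map $h\mapsto\rho^h$ is real analytic into
$\Llog(\rho)$. Dividing by $Z$ we get the remaining assertions.
\end{proof}

\begin{Def}
The \emph{BKM metric} at $\rho$ is the Hessian $g_\rho=D^2K_\rho(0)$.
\end{Def}

This is a bounded, symmetric, non-negative form on $\Lexp(\rho)$, and it
is unchanged when constants are added to its arguments. The next
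proposition shows that it is determined by the usual formula for bounded
operators.

\begin{Prop}\label{hess}
Let $d=d_\rho$.
\begin{itemize}
\item[(i)] If $a,b\in M_s$ and $\rho(a)=\rho(b)=0$, then
$g_\rho(a,b)=\int_0^1\tr(d^sa\,d^{1-s}b)\,ds$.
\item[(ii)] If $\om\le\lambda\rho$ is a state and $h\in\Lexp_0(\rho)$,
then $h(\om)^2\le\lambda\,g_\rho(h,h)$. Hence $g_\rho$ is positive
definite on $\Lexp_0(\rho)$.
\item[(iii)] For every $h\in\Lexp_0(\rho)$ there are $a_n\in M_s$, with
$\rho(a_n)=0$, such that $g_\rho(a_n-h,a_n-h)\to0$ and
$DE_q(0)a_n\to DE_q(0)h$ for $1\le q<\infty$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) Differentiate $e_\rho(ta)(b)$ at $t=0$, using Lemma \ref{tube} with
$q=1$.

(ii) We may assume $\lambda>1$. Write $\rho=r\om+(1-r)\om'$, where
$r=1/\lambda$ and $\om'$ is a state. For small $|s|$, the state
$\om_s=\rho+s(\om-\rho)$ is the mixture of $\om$ and $\om'$ with first
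weight $r+s(1-r)$. So $S(\om_s\|\rho)$ is at most the relative entropy of
the two pairs of weights, which is $\frac12(\lambda-1)s^2+O(s^3)$. For
small $|s|$ we get
$$
K(th)\ge ts\,h(\om)-\tfrac12\lambda s^2 .
$$
Take $s=t\,h(\om)/\lambda$ and let $t\to0$. This gives the inequality.
Definiteness then follows from Corollary \ref{dense}.

(iii) Apply the construction in the proof of Theorem \ref{anal} to
$V={\mathbb R}h$, and put $b_n=A_nh$. The maps $A_n$ do not depend on
$q$, and locally uniform convergence gives $DE_q(0)b_n\to DE_q(0)h$. For
$q=1$ this implies $\rho(b_n)\to0$. For a small $\delta>0$ the numbers
$K(\pm\delta b_n)$ are bounded, so $\|b_n\|_{\exp}$ is bounded. Now
$$
j_n(t):=I(\rho^{th}\|\rho^{tb_n})=Z(tb_n)-Z(th)-DZ(th)(tb_n-th).
$$
By Theorem \ref{anal}, these functions are holomorphic and uniformly
bounded on a fixed disc about $0$. By (\ref{An}) and Vitali's theorem
they tend to $0$. Hence
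$$
j_n''(0)=D^2Z(0)(b_n-h,b_n-h)=g_\rho(b_n-h,b_n-h)+\rho(b_n)^2\longrightarrow0 .
$$
Take $a_n=b_n-\rho(b_n)$.
\end{proof}

\section{The main result}

We use the terminology of Gibilisco and Isola (2003). An \emph{immersion}
is a map with injective differential. Two immersions $\varphi,\chi$ of a
manifold into Banach spaces in duality define the \emph{pull-back of the
pairing}
$$
(u,v)\mapsto\langle D_\sigma\varphi(u),D_\sigma\chi(v)\rangle .
$$
We say that the \emph{duality mapping} $J$ of a Banach space is defined
at a unit vector $\nu$ if exactly one functional of norm one takes the
value $1$ at $\nu$. That functional is $J(\nu)$. For $\chi=J\circ\varphi$
one speaks of the \emph{dualised pull-back} by $\varphi$.

For $\rho\in\cF$ we define the chart
$$
s_\rho:\cE(\rho)\to\Lexp_0(\rho),\qquad
s_\rho(\sigma)=\ell_{\sigma,\rho}-\ell_{\sigma,\rho}(\rho).
$$

\begin{Thm}\label{main}
Let $M$ be a von Neumann algebra with a faithful normal state.
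\begin{itemize}
\item[(i)] The charts $s_\rho$ make $\cF$ a real analytic Banach
manifold, with affine transition maps. Its connected components are the
families $\cE(\rho)$. The chart $s_\sigma$ identifies the tangent space
at $\sigma$ with $\Lexp_0(\sigma)$.

\item[(ii)] The maps
$$
\varphi(\sigma)=\sigma\in\Llog(\rho),\qquad
\chi(\sigma)=\ell_{\sigma,\rho}\in\Lexp(\rho)
$$
are analytic immersions of $\cE(\rho)$. At every $\sigma\in\cE(\rho)$ the
pull-back of the pairing is the BKM metric $g_\sigma$.

\item[(iii)] Let $\hat\varphi(\sigma)=\sigma/\|\sigma\|_{\log}$ be the
embedding into the unit sphere of $\Llog(\rho)$. On the neighbourhood
$\{\sigma\in\cE(\rho):\|\ell_{\sigma,\rho}\|_{\exp}<1\}$ of $\rho$ this
map is analytic, the duality mapping is defined at $\hat\varphi(\sigma)$,
and
$$
\|\sigma\|_{\log}=1+S(\sigma\|\rho),\qquad
J(\hat\varphi(\sigma))=1+\ell_{\sigma,\rho}.
$$
The dualised pull-back is $g_\sigma/(1+S(\sigma\|\rho))$. At
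$\sigma=\rho$ it is the BKM metric.

\item[(iv)] For $0<p<1$ the Amari embeddings
$$
\varphi_p(\sigma)=\frac{d_\sigma^{\,p}}p\in L^{\frac1p}(M),\qquad
\chi_p(\sigma)=\frac{d_\sigma^{1-p}}{1-p}\in L^{\frac1{1-p}}(M)
$$
are analytic immersions of $\cF$. The pull-back $g^{(p)}$ of the trace
pairing, that is the WYD metric, is symmetric and positive definite, and
$g^{(p)}\le g$.
\end{itemize}
\end{Thm}

\begin{proof}
(i) By Theorem \ref{pert},
\begin{equation}\label{ell}
\ell_{e_\rho(h),\rho}=h-K_\rho(h).
\end{equation}
Together with Theorem \ref{port}, this shows that $s_\rho$ is a bijection
of $\cE(\rho)$ onto the open convex subset $\cO_\rho\cap\Lexp_0(\rho)$ of
$\Lexp_0(\rho)$, with inverse $e_\rho$. The families $\cE(\rho)$ partition
$\cF$. Within one family the Zygmund spaces coincide, and
$\ell_{\tau,\sigma}=\ell_{\tau,\rho}-\ell_{\sigma,\rho}$. Hence
$$
s_\sigma\circ e_\rho(h)=(h-\ell_{\sigma,\rho})-(h-\ell_{\sigma,\rho})(\sigma),
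$$
which is a continuous affine map. This proves (i).

(ii) In the chart at $\sigma$ we have
$$
\varphi(e_\sigma(h))=DK_\sigma(h),\qquad
\chi(e_\sigma(h))=\ell_{\sigma,\rho}+h-K_\sigma(h).
$$
Both maps are analytic by Theorem \ref{anal}. For
$u,v\in\Lexp_0(\sigma)$ we get $D_\sigma\varphi(u)=g_\sigma(u,\cdot)$ and
$D_\sigma\chi(v)=v$. So the pull-back is $g_\sigma(u,v)$. By Proposition
\ref{hess}(ii), $D_\sigma\varphi$ is injective.

(iii) Write $\ell=\ell_{\sigma,\rho}$ and $N=N_\rho$. For a state
$\om\in\cP_\rho$,
$$
-N(\om)\le1+\ell(\om)=N(\om)-S(\om\|\sigma)\le N(\om),
$$
where the first inequality uses $\|\ell\|_{\exp}<1$. Thus
$\|1+\ell\|_{\exp}\le1$, and
$$
N(\sigma)=\langle\sigma,1+\ell\rangle\le\|\sigma\|_{\log}\le N(\sigma).
$$
So $\|\sigma\|_{\log}=1+S(\sigma\|\rho)$, and $1+\ell$ is a norming
functional for $\sigma$.

Let $h$ be any norming functional and put $k=h-1-\ell$. Then
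$k(\sigma)=0$, and $k(\om)\le S(\om\|\sigma)$ for all states
$\om\in\cP_\sigma$. Hence $K_\sigma(tk)=0$ for $0\le t\le1$, and so
$g_\sigma(k,k)=0$. By Proposition \ref{hess}(ii), $k=0$. This proves the
formula for $J$.

The function $S(\sigma\|\rho)=\langle\varphi(\sigma),\chi(\sigma)\rangle$
is analytic, hence so is $\hat\varphi$. The vector
$D_\sigma\hat\varphi(u)$ is the sum of $D_\sigma\varphi(u)/N(\sigma)$ and
a multiple of $\sigma$. On the other hand
$D_\sigma(J\circ\hat\varphi)(v)=v$, and $v(\sigma)=0$. The pairing of the
two is therefore $g_\sigma(u,v)/N(\sigma)$.

(iv) Since $\varphi_p(e_\rho(h))=p^{-1}Z(h)^{-p}E_{1/p}(h)$ and
$\chi_p=\varphi_{1-p}$, both maps are analytic. By H\"older's inequality,
the real function $B(\sigma,\tau)=\tr(\varphi_p(\sigma)\chi_p(\tau))$
attains its maximum at every point of the diagonal. So
$\partial_1B(\sigma,\sigma)=0$ for all $\sigma$. Differentiating this
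identity we find $g^{(p)}=\partial_1\partial_2B=-\partial_1^2B$, which is
symmetric.

Fix $\rho\in\cF$ and put $d=d_\rho$. For $a\in M_s$ with $\rho(a)=0$ let
$$
f(w)=\tr(d^wa\,d^{1-w}a)=\|\Delta_\rho^{w/2}a\,d^{1/2}\|^2,\qquad 0\le w\le1 .
$$
Lemma \ref{tube} and Proposition \ref{hess}(i) give
$$
g^{(p)}_\rho(a,a)=\int_0^1\!\!\int_0^1f\big(ps+(1-p)s'\big)\,ds\,ds',
\qquad g_\rho(a,a)=\int_0^1f(s)\,ds .
$$
The function $f$ is convex and $f(w)=f(1-w)$. Hence
$$
f(\tfrac12)\le g_\rho^{(p)}(a,a)\le g_\rho(a,a).
$$
A state $\om\le\lambda\rho$ has density $d^{1/2}y\,d^{1/2}$ with
$0\le y\le\lambda$. By the Cauchy-Schwarz inequality,
$\om(a)^2\le\om(y)f(\frac12)\le\lambda f(\frac12)$. Thus the inequalities
$$
h(\om)^2\le\lambda\,g_\rho^{(p)}(h,h)\le\lambda\,g_\rho(h,h)
$$
hold for bounded $h\in\Lexp_0(\rho)$. For general $h$ take the sequence
$a_n$ of Proposition \ref{hess}(iii). Along it the two metrics converge,
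and $\om(a_n)\to h(\om)$ by Proposition \ref{hess}(ii). So the
inequalities hold on all of $\Lexp_0(\rho)$. By Corollary \ref{dense},
$g^{(p)}$ is positive definite. In particular $\varphi_p$ and $\chi_p$
are immersions.
\end{proof}

\begin{Rem}
As in the commutative theory, these metrics are weak: in general they do
not define the topology of the tangent space. The maps $\varphi$ and
$\chi$ play the part of the mixture and exponential coordinates, and the
relative entropy is their canonical divergence. Indeed, for
$\om,\sigma,\tau$ in one component,
$$
S(\om\|\tau)=S(\om\|\sigma)+S(\sigma\|\tau)
+\langle\varphi(\om)-\varphi(\sigma),\chi(\sigma)-\chi(\tau)\rangle .
$$
\end{Rem}

\begin{Rem}
The metric $g$ is monotone in the following sense. For self-adjoint
$\nu\in M_*$ put
$|\nu|^2_\sigma=\sup\{2\nu(a)-g_\sigma(a,a):a\in M_s\}$. By Proposition
\ref{hess}(iii), $|D_\sigma\varphi(u)|_\sigma^2=g_\sigma(u,u)$. Let $T$ be
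a unital normal completely positive map into $M$, with $\sigma\circ T$
faithful. Proposition \ref{S}(i) gives
$K_\sigma(Ta)\le K_{\sigma\circ T}(a)$, and the two sides agree to first
order at $a=0$. Hence $g_\sigma(Ta,Ta)\le g_{\sigma\circ T}(a,a)$, and
$|\nu\circ T|_{\sigma\circ T}\le|\nu|_\sigma$.
\end{Rem}

\section{Concluding remarks}

Two further questions can be answered by one example. Let $M_0$ be the
algebra of bounded sequences of $2\times2$ matrices, let
$P={\rm diag}(0,1)$, and for $n\ge1$ put
$$
\lambda_n=4^n,\qquad x_n=\frac{2^{-n}}{1+e^{-\lambda_n}} .
$$
Let $\rho_0$ be the state with density matrix
$e^{-H}=\bigoplus_nx_ne^{-\lambda_nP}$. Since $\Tr e^{-H/2}<\infty$,
Example \ref{typeI} applies.

The first question is whether the paired monotone metrics with
$p\in[-1,0)\cup(1,2]$ also extend to continuous forms on the tangent
spaces. In general they do not.

\begin{Prop}
There is a bounded sequence $a_n\in\Lexp_0(\rho_0)$, with $a_n$ in the
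$n$-th summand of $M_0$, whose WYD lengths tend to infinity for every
$p\notin[0,1]$.
\end{Prop}

\begin{proof}
Let $a_n$ have zero diagonal and off-diagonal entries $\sqrt{\lambda_n}$.
Then $\pm a_n\le1+\lambda_nP\le1+H$ in that summand, so the sequence is
bounded. The eigenvalues of the density matrix in that summand are $x_n$
and $y_n=x_ne^{-\lambda_n}$. The velocity of $e_{\rho_0}(ta_n)$ at $t=0$
has off-diagonal entries $(x_n-y_n)/\sqrt{\lambda_n}$ and no others. Its
squared WYD length is
$$
\frac2{\lambda_n}\cdot\frac{(x_n^p-y_n^p)(x_n^{1-p}-y_n^{1-p})}{p(1-p)}
=\frac{2x_n}{\lambda_n}\cdot
\frac{(1-e^{-p\lambda_n})(1-e^{-(1-p)\lambda_n})}{p(1-p)} .
$$
This tends to infinity if $p<0$ or $p>1$.
\end{proof}

The second question concerns mixtures. In the commutative case the
families $\cE(\rho)$ are convex (Cena and Pistone (2007)). This property
rarely survives.

\begin{Prop}
The family $\cE(\rho)$ is convex for every $\rho\in\cF$ if and only if
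$M$ is the direct sum of an abelian algebra and a finite dimensional
algebra, either of which may be zero.
\end{Prop}

\begin{proof}
Suppose that $M$ is such a sum. Let $\sigma\in\cE(\rho)$ and
$\tau=t\rho+(1-t)\sigma$, with $0<t<1$. Convexity of $S$ gives
$\cP_\rho\subset\cP_\tau$. Comparing densities on the abelian summand, we
find a central projection $z$ such that $z\tau$ is dominated by $\rho$
and $(1-z)\tau$ is dominated by $\sigma$. If $\om\in\cP_\tau$, then
Proposition \ref{S}(i) gives $z\om\in\cP_\rho$ and
$(1-z)\om\in\cP_\sigma=\cP_\rho$. Hence $\cP_\tau=\cP_\rho$.

Next we show that $\cE(\rho_0)$ is not convex. Let $P_n$ be obtained by
rotating $P$ through the acute angle $\vartheta_n$ with
$\sin^2\vartheta_n=1/\lambda_n$. Let $\sigma_0$ have density matrix
$\bigoplus_nx_ne^{-\lambda_nP_n}$. Then
$$
\lambda_nP_n\le2\lambda_nP+2,\qquad\lambda_nP\le2\lambda_nP_n+2 .
$$
By Example \ref{typeI}, $\cP_{\sigma_0}=\cP_{\rho_0}$. The $n$-th block of
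the density matrix of $\tau_0=\frac12(\rho_0+\sigma_0)$ is at least
$$
\frac{x_n}2\big((1-P)+(1-P_n)\big)\ge\frac{x_n}2(1-\cos\vartheta_n)
\ge\frac{x_n}{4\lambda_n}\ge8^{-n-1}.
$$
So the state $\om_0$ with density matrix $\bigoplus_n2^{-n}P$ satisfies
$$
S(\om_0\|\tau_0)\le\sum_n2^{-n}(n+1)\log8<\infty .
$$
But $\om_0(H)=\infty$, so $S(\om_0\|\rho_0)=\infty$. Thus
$\tau_0\notin\cE(\rho_0)$. The same example works on
$M_0\oplus{\mathbb C}$, if $\rho_0$ and $\sigma_0$ are halved and given
mass $\frac12$ on the last summand.

Finally, suppose that $M$ is not of the stated form. Then either $M$ has
a non-zero summand of type I$_\infty$, II or III, or its non-abelian
finite type I part has infinite dimensional centre. In both cases $M$
contains a sequence of mutually orthogonal non-zero projections $p_n$,
$n\ge1$, each the sum of two equivalent orthogonal projections. Write
$p_nMp_n=M_2({\mathbb C})\otimes Q_n$ and $p_0=1-\sum_{n\ge1}p_n$. The
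factors $M_2({\mathbb C})$, together with $p_0$, generate a copy of $M_0$
or of $M_0\oplus{\mathbb C}$. Compress by the projections $p_n$, $n\ge0$,
and apply faithful states of $Q_n$ and of $p_0Mp_0$. This gives a faithful
normal conditional expectation $\pi$ onto that copy. By Proposition
\ref{S}(v), $\sigma_0\circ\pi\in\cE(\rho_0\circ\pi)$. By the same formula,
$\om_0\circ\pi$ has finite entropy relative to $\tau_0\circ\pi$ and
infinite entropy relative to $\rho_0\circ\pi$. Hence
$\cE(\rho_0\circ\pi)$ is not convex.
\end{proof}

\section*{References}

\quad Araki, H. (1973). Relative Hamiltonian for faithful normal states of
a von Neumann algebra, {\it Publications of the Research Institute for
Mathematical Sciences}, {\bf 9}, 165--209.

Araki, H. (1977). Relative entropy for states of von Neumann algebras II,
{\it Publications of the Research Institute for Mathematical Sciences},
{\bf 13}, 173--192.

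Arendt, W. and Nikolski, N. (2000). Vector-valued holomorphic functions
revisited, {\it Mathematische Zeitschrift}, {\bf 234}, 777--805.

Cena, A. and Pistone, G. (2007). Exponential statistical manifold, {\it
Annals of the Institute of Statistical Mathematics}, {\bf 59}, 27--56.

Derezi\'nski, J., Jak\v si\'c, V. and Pillet, C.-A. (2003). Perturbation
theory of $W^*$-dynamics, Liouvilleans and KMS-states, {\it Reviews in
Mathematical Physics}, {\bf 15}, 447--489.

Donald, M.J. (1990). Relative Hamiltonians which are not bounded from
above, {\it Journal of Functional Analysis}, {\bf 91}, 143--173.

Gibilisco, P. and Isola, T. (2003). On the characterisation of paired
monotone metrics, arXiv:math/0303059.

Grasselli, M.R. (2010). Dual connections in nonparametric classical
information geometry, {\it Annals of the Institute of Statistical
Mathematics}, {\bf 62}, 873--896.

Grasselli, M.R. and Streater, R.F. (2000). The quantum information
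manifold for $\epsilon$-bounded forms, {\it Reports on Mathematical
Physics}, {\bf 46}, 325--335.

Hasegawa, H. and Petz, D. (1997). Non-commutative extension of
information geometry II, {\it Quantum Communication, Computing and
Measurement}, 109--118, Plenum Press, New York.

Hiai, F. (2021). {\it Lectures on Selected Topics in von Neumann
Algebras}, EMS Press, Berlin.

Jen\v cov\'a, A. (2006). A construction of a nonparametric quantum
information manifold, {\it Journal of Functional Analysis}, {\bf 239},
1--20.

Jen\v cov\'a, A. (2024). The exponential Orlicz space in quantum
information geometry, {\it Information Geometry}, {\bf 7}, Supplement 1.

Kato, T. (1980). {\it Perturbation Theory for Linear Operators}, second
edition, Springer-Verlag, Berlin.

Kosaki, H. (1984). Applications of uniform convexity of noncommutative
$L^p$-spaces, {\it Transactions of the American Mathematical Society},
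{\bf 283}, 265--282.

Mujica, J. (1986). {\it Complex Analysis in Banach Spaces},
North-Holland, Amsterdam.

Ohya, M. and Petz, D. (1993). {\it Quantum Entropy and Its Use},
Springer-Verlag, Berlin.

Pistone, G. and Sempi, C. (1995). An infinite-dimensional geometric
structure on the space of all the probability measures equivalent to a
given one, {\it Annals of Statistics}, {\bf 23}, 1543--1561.

Rockafellar, R.T. (1970). {\it Convex Analysis}, Princeton University
Press, Princeton.

Santacroce, M., Siri, P. and Trivellato, B. (2016). New results on
mixture and exponential models by Orlicz spaces, {\it Bernoulli},
{\bf 22}, 1431--1447.

Streater, R.F. (2004). Quantum Orlicz spaces in information geometry,
{\it Open Systems and Information Dynamics}, {\bf 11}, 359--375,
arXiv:math-ph/0407046.

\end{document}
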